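\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[The hitting exponent of a high-dimensional orthant]{A complete asymptotic expansion for the hitting exponent of a high-dimensional orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tail of the first time at which $d$ independent standard Brownian particles are all negative is governed by the principal Dirichlet eigenvalue $\la_1(d)$ of the complement of an orthant in $\mathbb S^{d-1}$. Humbert and Raschel placed this eigenvalue between constant multiples of $d\,2^{-d}$ and $d^32^{-d}$. We prove that
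$\la_1(d)=\kappa\, d(d-1)(d-2)\,2^{-d}\,(1+O(d^{-2}))$,
where $\kappa\in(0.247,0.433)$ is a Pickands-type constant attached to a Poisson system of Brownian particles. More precisely, we obtain an expansion to all orders in $1/d$, a suitable truncation of which has exponentially small relative error. When the particles start in a fixed compact subset of $(0,\infty)$, we also find the large-$d$ behaviour of the survival probability, uniformly in time.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $B_1,\ldots,B_d$ be $d\geq2$ independent standard Brownian particles, and suppose that $B=(B_1,\ldots,B_d)$ starts from a point $x$ outside the orthant $A_d=(-\infty,0]^d$. We study the hitting time
\[
 \tau_d=\inf\{t>0: B(t)\in A_d\}.
\]
Almost surely, it is also the first time at which every particle is strictly negative. In physical terms, it is the time that a gas of $d$ diffusing particles needs to vacate a half-line spontaneously.

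Put $\Omega_d=\R^d\setminus A_d$, and let $\la_1(d)$ be the first Dirichlet eigenvalue of $-\Delta_{\mathbb S^{d-1}}$ on $U_d=\Omega_d\cap\mathbb S^{d-1}$. By results of DeBlassie \cite{DB} and of Ba\~nuelos and Smits \cite{BS}, for fixed $d$ and $x$ we have $\PP_x(\tau_d>t)\sim V_d(x)\,t^{-p_d/2}$ as $t\to\infty$, where $V_d(x)>0$ and $p_d$ is the positive root of
\begin{equation}\label{eq:lp}
 \la_1(d)=p_d\,(p_d+d-2).
\end{equation}
In the plane, $p_2=\frac23$. No closed form is known beyond that; numerically, $p_3\approx0.4542$ \cite{BPRT}.

Ben-Naim and Krapivsky \cite{BK} predicted, from simulations and a comparison with circular cones, that $p_d$ is exponentially small in $d$. The best rigorous estimate we know of is that of Humbert and Raschel \cite[Thm~1]{HR}:
\begin{equation}\label{eq:HR}
 c\,\frac{d}{2^d}\leq\la_1(d)\leq C\,\frac{d^3}{2^d}.
\end{equation}
In a neighbouring model, with $N$ particles reflected in an interval, Newby and Allard \cite{NA} argued heuristically and numerically that a subinterval is vacated at a rate of order $N^2$ times the equilibrium probability that it is empty. This suggests that $p_d$ has order $d^22^{-d}$, so that the upper bound in \eqref{eq:HR} is the correct one.

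We confirm this, identify the constant, and continue the expansion to every order. The constant comes from an infinite particle system. Let $0=\xi_0>\xi_1>\xi_2>\cdots$ have independent exponential spacings of mean $1$, and let $W_0,W_1,\ldots$ be independent standard Brownian motions started at $0$, independent of the $\xi_i$. Set
\[
 M(t)=\max_{i\geq0}\bigl(\xi_i+W_i(t)\bigr),\qquad
 H(T)=\E\Bigl[\,\sup_{0\leq t\leq T}e^{-M(t)}\Bigr].
\]
The process $M$ is continuous, since only finitely many particles exceed a given level during a bounded time interval.

\begin{thm}\label{thm:main}
\textup{(i)} There are real numbers $a_0,a_1,\ldots$ and a constant $C$ such that, for all integers $d\geq2$ and $m\geq0$,
\begin{equation}\label{eq:main1}
 \biggl|\frac{2^d\la_1(d)}{d^3}-\sum_{k<m}\frac{a_k}{d^k}\biggr|\leq\frac{C^{m+1}\,m!}{d^m}.
\end{equation}

\textup{(ii)} There are real numbers $\kappa_0=a_0,\kappa_1,\kappa_2,\ldots$ such that, for each fixed $m\geq1$, as $d\to\infty$,
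\begin{equation}\label{eq:main2}
 \la_1(d)=\frac{d-2}{2^d}\biggl(\sum_{j<m}\kappa_j\,\frac{d!}{(d+2j-2)!}+O(d^{2-2m})\biggr).
\end{equation}

\textup{(iii)} The leading coefficient $\kappa=\kappa_0$ is given by $\kappa=\frac4\pi\lim_{T\to\infty}H(T)/T$, and
\begin{equation}\label{eq:bounds}
 0.247<\frac{4}{\pi(\pi+2)}\leq\kappa\leq\frac{e}{2\pi}<0.433.
\end{equation}
In particular,
\[
 \la_1(d)=\kappa\,\frac{d(d-1)(d-2)}{2^d}\,\bigl(1+O(d^{-2})\bigr).
\]
\end{thm}

The choice $m=\lfloor d/(eC)\rfloor$ makes the right-hand side of \eqref{eq:main1} at most $Ce^{-m}$. The coefficients $a_k$ therefore determine $\la_1(d)$ up to an exponentially small relative error. Part (ii) says that the coefficients of odd index are determined by the earlier ones: for example, $a_1=-3a_0$ and $a_3=4a_0-2a_2$. Combining the theorem with \eqref{eq:lp} gives the behaviour of the exponent.

\begin{cor}
As $d\to\infty$, we have $p_d=2^{-d}\bigl(\kappa\,d(d-1)+\kappa_1+O(d^{-2})\bigr)$.
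\end{cor}

For comparison, the simulations in \cite[Tab.~III]{BK} give values of $2^dp_d/(d(d-1))$ between $0.26$ and $0.29$ for $7\leq d\leq10$.

The first open problem in \cite{HR} asks for the behaviour of $\PP_x(\tau_d>t)$ when $d$ and $t$ grow together. We answer it for particles started in a fixed compact subset of $(0,\infty)$, with no condition relating $t$ to $d$.

\begin{thm}\label{thm:joint}
Let $0<a\leq b$. There are $c,C>0$, depending only on $a$ and $b$, such that for all $d\geq2$, $x\in[a,b]^d$ and $t\geq0$,
\[
 \bigl|(1+t)^{p_d/2}\,\PP_x(\tau_d>t)-1\bigr|\leq Ce^{-cd}.
\]
Consequently, for such starting points, $\kappa d^22^{-d-1}\log(1+\tau_d)$ converges in law to an exponential variable of mean $1$ as $d\to\infty$.
\end{thm}

Our proof views $p_d$ as the rate at which a stationary Ornstein--Uhlenbeck process hits $A_d$. This rate can be read off from a time window of length about $u^2/d^2$, with an error that is exponentially small in $u$, up to a power of $d$. The probability of a hit in such a window, multiplied by $2^d$, is a holomorphic function of $1/d$. An interpolation lemma then allows $u$ to tend to infinity.

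Several ingredients are classical. The spectral treatment of a rare set is in the spirit of Aldous and Brown \cite{AB}. The summation over pairs of short intervals and the form of the constant follow Pickands \cite{Pi}; see \cite{Al} for the underlying heuristic, and \cite{DHJT} for a fixed number of Gaussian processes exceeding a high level together. Part (ii) uses Poissonization (see e.g.\ \cite{JS}). The bounds \eqref{eq:bounds} come from the Thomson and Rayleigh principles, applied on the scale of the boundary layer in the test function of \cite{HR}.

Some questions remain open. We have no closed form for $\kappa$ or $\kappa_1$, and we do not know whether the series in \eqref{eq:main2} converges. Our argument also relies on independence, so it does not cover correlated particles.

\section{Proof of Theorem~\ref{thm:main}}

Throughout this section, $c$ and $C$ are positive constants which may change from line to line. We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\gamma)$, and $\Phi$ for the standard normal distribution function. We set
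\[
 b_d=2^dp_d.
\]
We say that a sequence $(x_d)_{d\geq2}$ has a \emph{Gevrey expansion} with coefficients $c_0,c_1,\ldots$ if, for some $C$,
\[
 \Bigl|x_d-\sum_{k<m}c_kd^{-k}\Bigr|\leq C^{m+1}m!\,d^{-m}\qquad\text{for all }d\geq2,\ m\geq0.
\]
Letting $d\to\infty$ then shows that $|c_m|\leq C^{m+1}m!$.

\subsection{A preliminary lemma}

The following statement produces an expansion from a family of holomorphic approximations. Its point is that the approximations may grow much faster than their accuracy improves. The proof is deferred to Section~\ref{sec:lemma}.

\begin{lem}\label{lem:match}
Let $(x_d)_{d\geq2}$ be a real sequence and let $C_1>0$. Suppose that for each integer $u\geq1$ there is a holomorphic function $F_u$ on the disc $|z|<1/(16u)$, real for real $z$, such that $|F_u|\leq2e^{16u}$ and
\begin{equation}\label{eq:hyp}
 |x_d-F_u(1/d)|\leq C_1d^5e^{-u/8}\qquad\text{for all integers }d>16u.
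\end{equation}
Then the limits $c_k=\lim_{n\to\infty}F_{48n}^{(k)}(0)/k!$ exist, and $(x_d)$ has a Gevrey expansion with these coefficients.
\end{lem}

\subsection{The exponent as a hitting rate}

In this section $B$ starts from the origin. The process $X(s)=e^{-s}B(e^{2s})$, $s\in\R$, is a stationary Ornstein--Uhlenbeck process with generator $\mathcal L=\Delta-x\cdot\nabla$ and invariant law $\gamma$. Define
\[
 q_d(s)=\PP(X\text{ visits }A_d\text{ during }[0,s]).
\]
Let $P_s^\Omega$ be the semigroup of this process killed on $A_d$. It is self-adjoint, and is associated with the form $\int|\nabla f|^2d\gamma$ on $H_0^1(\Omega_d,\gamma)$. Functions on $\Omega_d$ are extended by zero.

\begin{step}\label{st:spec}
The principal Dirichlet eigenvalue of $-\mathcal L$ on $\Omega_d$ is $p_d$. Let $\phi\geq0$ be its eigenfunction of norm $1$, and put $\alpha=\langle\phi,1\rangle$ and $g=\mathbf 1_{\Omega_d}-\alpha\phi$. Then $\|g\|^2\leq1-\alpha^2\leq p_d$, and
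\begin{equation}\label{eq:spec}
 1-q_d(s)=\alpha^2e^{-p_ds}+r(s),\qquad 0\leq r(s)\leq p_de^{-s}.
\end{equation}
\end{step}

\begin{proof}
Let $\varphi\in H_0^1(U_d)$ be a positive eigenfunction for $\la_1(d)$, and let $h(x)=|x|^{p_d}\varphi(x/|x|)$. Polar coordinates show that $h\in H_0^1(\Omega_d,\gamma)$. By \eqref{eq:lp}, $h$ is harmonic in $\Omega_d$, so its homogeneity gives $\mathcal Lh=-p_dh$. Since $h$ is positive, $p_d$ is the principal eigenvalue.

On $\R^d$, the operator $-\mathcal L$ has discrete spectrum, with a simple eigenvalue $0$ followed by the eigenvalue $1$. This has two consequences. First, $1-\alpha^2=\operatorname{Var}_\gamma(\phi)\leq\|\nabla\phi\|^2=p_d$, while $\|g\|^2=\gamma(\Omega_d)-\alpha^2$. Second, by the min-max principle, the second Dirichlet eigenvalue on $\Omega_d$ is at least $1$. Since $g\perp\phi$ and $1-q_d(s)=\langle\mathbf 1_{\Omega_d},P^\Omega_s\mathbf 1_{\Omega_d}\rangle$, we obtain \eqref{eq:spec} with $r(s)=\langle g,P_s^\Omega g\rangle$.
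\end{proof}

Let $\varpi(s)$ be the probability that $X_1$ vanishes somewhere in $[0,s]$. The arcsine law and the formula for a Gaussian quadrant probability give
\begin{equation}\label{eq:one}
 \varpi(s)=\frac2\pi\arccos(e^{-s}),\qquad
 \PP\bigl(X_1(0)\leq0,\ X_1(s)\leq0\bigr)=\frac12-\frac{\varpi(s)}4.
\end{equation}
As $\cos y\leq e^{-y^2/2}$ on $[0,\frac\pi2]$, we have $\varpi(s)\leq\frac2\pi\sqrt{2s}\leq\sqrt s$. It is convenient to measure time by a parameter $\eta>0$, through
\[
 s_\eta=\tfrac12\log(1+\eta^2),\qquad
 \ell(\eta)=s_{2\eta}-s_\eta,\qquad
 f_d(\eta)=2^dq_d(s_\eta).
\]
With this choice, $\varpi(s_\eta)=\frac2\pi\arctan\eta$.

\begin{step}\label{st:local}
We have $b_d\leq Cd^2$. Moreover, for all $d\geq2$ and $0<\eta\leq1$,
\begin{equation}\label{eq:local}
 \bigl|f_d(2\eta)-f_d(\eta)-b_d\,\ell(\eta)\bigr|\leq C(1+d)^5e^{-d\eta/4}.
\end{equation}
\end{step}

\begin{proof}
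Let $\delta=d^{-2}$, so that $\varpi(\delta)\leq1/d$. If $X$ visits $A_d$ during $[0,\delta]$, then each coordinate is nonpositive at time $0$ or vanishes in $[0,\delta]$. Hence $q_d(\delta)\leq(\frac12+\frac1d)^d\leq e^22^{-d}$. The operator $P_1^\Omega$ has norm $e^{-p_d}$, so
\[
 1-e^{-p_d}\leq q_d(1)\leq d^2q_d(\delta)\leq e^2d^22^{-d}.
\]
This proves the first assertion.

Write $\ell=\ell(\eta)$, and note that $s_\eta$ and $\ell$ lie in $(0,1)$. By stationarity, $D(T)=q_d(T+\ell)-q_d(T)$ is the probability that $X$ visits $A_d$ during $[0,\ell]$ but not during $[-T,0]$. Therefore
\begin{equation}\label{eq:D}
 0\leq D(s_\eta)-D(d)\leq\PP\bigl(X\text{ visits }A_d\text{ during both }[-d,-s_\eta]\text{ and }[0,\ell]\bigr).
\end{equation}
Cover $[-d,-s_\eta]$ by at most $d^3$ intervals $[t'-\delta,t']$ with $t'\leq-s_\eta$. Cover $[0,\ell]$ by at most $d^2$ intervals $[t,t+\delta]$ with $t\geq0$. Suppose that $X$ visits $A_d$ during both intervals of such a pair. Then each coordinate is nonpositive at both $t'$ and $t$, or vanishes in one of the two intervals. We have $\varpi(t-t')\geq\frac2\pi\arctan\eta\geq\frac\eta2$. By \eqref{eq:one} and independence, the double visit thus has probability at most
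\[
 \Bigl(\frac12-\frac\eta8+\frac2d\Bigr)^d\leq e^4\,2^{-d}e^{-d\eta/4}.
\]
So the right-hand side of \eqref{eq:D} is at most $e^4d^52^{-d}e^{-d\eta/4}$.

On the other hand, Step~\ref{st:spec} gives
\[
 D(d)=\alpha^2e^{-dp_d}(1-e^{-p_d\ell})+r(d)-r(d+\ell)=p_d\ell+O\bigl(dp_d^2+p_de^{-d}\bigr).
\]
Since $b_d\leq Cd^2$, it follows that $|2^dD(d)-b_d\ell|\leq Cd^52^{-d}\leq Cd^5e^{-d\eta/4}$. Finally $2^dD(s_\eta)=f_d(2\eta)-f_d(\eta)$, and \eqref{eq:local} follows.
\end{proof}

The definition of $f_d$ makes sense for $d=1$. We also set $f_0=1$ and, by convention, $b_0=b_1=0$. Then \eqref{eq:local} holds for all $d\geq0$. The next step gives the exact dependence of $f_d$ on $d$.

\begin{step}\label{st:newton}
There are holomorphic functions $K_n$ on the disc $|v|<\frac12$, real for real $v$ and independent of $d$, such that $|K_n|\leq4^n$ and
\begin{equation}\label{eq:newton}
 f_d(\eta)=\sum_{n=0}^d\binom dn\eta^nK_n(\eta^2)\qquad(d\geq0,\ 0<\eta\leq\tfrac12).
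\end{equation}
\end{step}

\begin{proof}
For $y\in\R^n$, consider an $n$-dimensional Brownian motion started at $y$. Let $w_n(y)$ be the probability that, during $[0,1]$, it visits $A_n$ and each of its coordinates vanishes at least once. By the reflection principle, $w_n(y)\leq\prod_i2\Phi(-|y_i|)\leq e^{-|y|^2/2}$. Hence the functions
\[
 J_0=1,\qquad J_n(v)=\int_{\R^n}e^{-v|y|^2/2}\,w_n(y)\,dy
\]
are holomorphic for $|v|<\frac12$, with $|J_n|\leq(4\pi)^{n/2}$. On the same disc, $\chi(v)=\frac2\pi\sum_{k\geq0}\frac{(-v)^k}{2k+1}$ satisfies $|\chi|\leq1$. Note that $\varpi(s_\eta)=\eta\chi(\eta^2)$.

Since $A_d$ is a cone, $q_d(s_\eta)$ is the probability that the process $\eta^{-1}B(1+\eta^2t)$, $0\leq t\leq1$, visits $A_d$. Its coordinates are independent standard Brownian motions with initial density $\frac{\eta}{\sqrt{2\pi}}e^{-\eta^2y^2/2}$. A visit requires that every coordinate which does not vanish stays negative. A given coordinate stays negative with probability $(1-\varpi(s_\eta))/2$, and then imposes no further constraint. Decomposing according to the set of coordinates which vanish, we get
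\[
 f_d(\eta)=\sum_{j=0}^d\binom dj\bigl(1-\eta\chi(\eta^2)\bigr)^{d-j}\,\eta^j\Bigl(\frac2\pi\Bigr)^{j/2}J_j(\eta^2).
\]
Expanding the power and using $\binom dj\binom{d-j}{n-j}=\binom dn\binom nj$ gives \eqref{eq:newton}, with
\begin{equation}\label{eq:K}
 K_n(v)=\sum_{j=0}^n\binom nj\bigl(-\chi(v)\bigr)^{n-j}\Bigl(\frac2\pi\Bigr)^{j/2}J_j(v).
\end{equation}
In particular, $|K_n|\leq(1+\sqrt8)^n\leq4^n$.
\end{proof}

\subsection{The two expansions}

\begin{step}\label{st:gevrey}
The sequence $b_d/d^2$ has a Gevrey expansion, and part \textup{(i)} holds.
\end{step}

\begin{proof}
For real $u>0$ and complex $|z|<1/(8u)$, define
\[
 S(u,z)=\sum_{n\geq0}\frac{u^n}{n!}\,K_n(u^2z^2)\prod_{j=0}^{n-1}(1-jz).
\]
The series is dominated by
\[
 \sum_{n\geq0}\frac{(4u)^n}{n!}\prod_{j=0}^{n-1}\Bigl(1+\frac{j}{8u}\Bigr)=\Bigl(1-\frac12\Bigr)^{-8u}\leq e^{8u}.
\]
Thus $S(u,\cdot)$ is holomorphic and bounded by $e^{8u}$. By \eqref{eq:newton},
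\begin{equation}\label{eq:Sf}
 f_d(u/d)=S(u,1/d)\qquad(d>8u).
\end{equation}
The function $\ell(\eta)=\frac12\log\frac{1+4\eta^2}{1+\eta^2}$ is even and holomorphic for $|\eta|<\frac1{16}$. There it satisfies $|\ell(\eta)-\frac32\eta^2|\leq9|\eta|^4$, so $|\ell(\eta)|\geq|\eta|^2$. Consequently, for $u\geq1$,
\begin{equation}\label{eq:F}
 F_u(z)=\frac{z^2}{\ell(uz)}\bigl(S(2u,z)-S(u,z)\bigr)
\end{equation}
is holomorphic for $|z|<1/(16u)$ and bounded by $2e^{16u}$. For $d>16u$, take $\eta=u/d$ in \eqref{eq:local} and divide by $d^2\ell(u/d)\geq1$. This gives
\[
 |b_d/d^2-F_u(1/d)|\leq Cd^5e^{-u/4}.
\]
By Lemma~\ref{lem:match}, $b_d/d^2$ has a Gevrey expansion. Call its coefficients $c_k$.

By \eqref{eq:lp},
\begin{equation}\label{eq:lb}
 \frac{2^d\la_1(d)}{d^3}=\Bigl(1-\frac2d\Bigr)\frac{b_d}{d^2}+\frac{b_d^2}{2^dd^3}.
\end{equation}
The last term is at most $Ce^{-d/2}\leq C2^mm!\,d^{-m}$ for every $m$. Together with $|c_k|\leq C^{k+1}k!$, this proves \eqref{eq:main1} with $a_0=c_0$ and $a_k=c_k-2c_{k-1}$ for $k\geq1$.
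\end{proof}

\begin{step}
Part \textup{(ii)} holds.
\end{step}

\begin{proof}
For integers $d\geq0$, put $e_0(d)=d(d-1)$, $e_1(d)=d$, and $e_k(d)=d!/(d+k-2)!$ for $k\geq2$. Each $e_k$ is a rational function of $d$, equivalent to $d^{2-k}$. We can therefore rearrange the expansion of Step~\ref{st:gevrey}: there are real numbers $\beta_0=c_0,\beta_1,\ldots$ such that, for every $m\geq2$,
\begin{equation}\label{eq:beta}
 \Bigl|b_d-\sum_{k<m}\beta_ke_k(d)\Bigr|\leq C_m\,e_m(d)\qquad(d\geq0).
\end{equation}
In view of \eqref{eq:lb}, it suffices to prove that $\beta_k=0$ for odd $k$, and to set $\kappa_j=\beta_{2j}$.

Let $N$ be a Poisson variable of mean $d$. A direct summation gives $\E[e_k(N)]=d^{2-k}\,\PP(N\geq k-2)$, and this probability is exponentially close to $1$ as $d\to\infty$. So \eqref{eq:beta} implies, for every $m\geq 2$,
\begin{equation}\label{eq:poi}
 d^{-2}\,\E[b_N]=\sum_{k<m}\beta_kd^{-k}+O(d^{-m}).
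\end{equation}

We now expand the same quantity in another way. Since $\E\binom Nn=d^n/n!$, formula \eqref{eq:newton} gives, for $d>8u$,
\[
 \E[f_N(u/d)]=\widehat S(u,1/d),\qquad\text{where}\quad
 \widehat S(u,z)=\sum_{n\geq0}\frac{u^n}{n!}K_n(u^2z^2).
\]
The function $\widehat S(u,\cdot)$ is even, holomorphic and bounded by $e^{4u}$ for $|z|<1/(8u)$. Define $\widehat F_u$ by \eqref{eq:F} with $\widehat S$ in place of $S$; it is even too. For $\eta=u/d\leq1$, the Cauchy--Schwarz inequality yields
\[
 \E\bigl[(1+N)^5e^{-N\eta/4}\bigr]\leq Cd^5\exp\Bigl(-\frac d2\bigl(1-e^{-\eta/2}\bigr)\Bigr)\leq Cd^5e^{-u/8}.
\]
Apply \eqref{eq:local} in dimension $N$ and take expectations. We obtain
\[
 \bigl|d^{-2}\E[b_N]-\widehat F_u(1/d)\bigr|\leq Cd^5e^{-u/8}\qquad(u\geq1,\ d>16u).
\]
Lemma~\ref{lem:match}, \eqref{eq:poi} and the uniqueness of asymptotic coefficients now give $\beta_k=\lim_n\widehat F^{(k)}_{48n}(0)/k!$. This is zero for odd $k$.
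\end{proof}

\subsection{The leading constant}

We know that $\kappa=c_0=\lim b_d/d^2$. Put $\Psi(u)=S(u,0)$. By \eqref{eq:Sf}, $\Psi(u)=\lim_{d\to\infty}f_d(u/d)$.

\begin{step}
We have $\kappa=2\lim_{u\to\infty}\Psi(u)/u^2$ and $\Psi(u)=H(2u^2/\pi)$. Hence $\kappa=\frac4\pi\lim_{T\to\infty}H(T)/T$.
\end{step}

\begin{proof}
The functions $q_d$ and $T\mapsto\frac12\log(1+T/d^2)$ are nondecreasing and subadditive. The same is then true of $T\mapsto f_d(\sqrt T/d)$, and of its limit $T\mapsto\Psi(\sqrt T)$. By Fekete's lemma, $\Psi(u)/u^2$ has a finite limit. Since
\[
 F_u(0)=\frac{2}{3u^2}\bigl(\Psi(2u)-\Psi(u)\bigr)
\]
and $\kappa=\lim_nF_{48n}(0)$, the first identity follows.

Let $\rho=u\sqrt{2/\pi}$. From \eqref{eq:K} and $\chi(0)=2/\pi$,
\[
 \Psi(u)=e^{-\rho\sqrt{2/\pi}}\sum_{n\geq0}\frac{\rho^n}{n!}J_n(0).
\]
For $L>0$, start independent Brownian particles from a Poisson process of intensity $\rho$ on $(-\infty,L]$. Let $E_L$ be the event that they are all nonpositive at some common time in $[0,1]$. We compute $\lim_{L\to\infty}e^{\rho L}\PP(E_L)$ in two ways.

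The paths which do not stay negative during $[0,1]$ form a Poisson process of total mass
\[
 \rho L+\rho\int_0^\infty2\Phi(-y)\,dy=\rho L+\rho\sqrt{2/\pi}.
\]
The event $E_L$ occurs exactly when each of these paths vanishes somewhere and they are simultaneously nonpositive at some time. Thus
\[
 e^{\rho L}\PP(E_L)=e^{-\rho\sqrt{2/\pi}}\Bigl(1+\sum_{n\geq1}\frac{\rho^n}{n!}\int_{(-\infty,L]^n}w_n(y)\,dy\Bigr)\longrightarrow\Psi(u).
\]

Alternatively, the initial positions can be written as $L+(\xi_i-\zeta)/\rho$, $i\geq0$, where $\zeta$ is an independent exponential variable of mean $1$. By Brownian scaling, the rightmost position is distributed as the process $L+(M(\rho^2t)-\zeta)/\rho$. Hence $\PP(E_L)=\PP(\zeta\geq\rho L+\min_{[0,\rho^2]}M)$, and by monotone convergence
\[
 e^{\rho L}\PP(E_L)=\E\Bigl[\min\Bigl(e^{\rho L},\sup_{0\leq t\leq\rho^2}e^{-M(t)}\Bigr)\Bigr]\longrightarrow H(\rho^2).\qedhere
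\]
\end{proof}

\subsection{The lower bound}

We prove that $\kappa\geq4/(\pi(\pi+2))$. Fix $\eps>0$, and now let $\rho=d\sqrt{2/\pi}$. Let $\psi$ be the indicator function of the layer $\{-\eps/\rho<\max_ix_i\leq0\}\subset A_d$. As $d\to\infty$,
\begin{equation}\label{eq:mass}
 2^d\langle\psi,1\rangle=1-\bigl(2\Phi(-\eps/\rho)\bigr)^d\longrightarrow1-e^{-\eps}.
\end{equation}
In the notation of Step~\ref{st:spec}, the function $f=1-\phi/\alpha\in H^1(\R^d,\gamma)$ equals $1$ on $A_d$. It satisfies $\|\nabla f\|^2=p_d/\alpha^2$ and $\|f\|^2=(1-\alpha^2)/\alpha^2\leq p_d/\alpha^2$. The Cauchy--Schwarz inequality for the positive operator $\frac1d-\mathcal L$ on $L^2(\R^d,\gamma)$ gives
\begin{equation}\label{eq:thomson}
 \langle\psi,1\rangle^2=\langle\psi,f\rangle^2\leq\Bigl(1+\frac1d\Bigr)\frac{p_d}{\alpha^2}\,I_d,
\end{equation}
where
\[
 I_d=\bigl\langle\psi,(\tfrac1d-\mathcal L)^{-1}\psi\bigr\rangle=\int_0^\infty e^{-s/d}\,\E\bigl[\psi(X(0))\psi(X(s))\bigr]\,ds.
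\]

To evaluate $I_d$, substitute $s=t/(2\rho^2)$, and let $Z$ be a standard normal variable. For fixed $t>0$ and $a,b\leq0$, the estimate $2\Phi(y)=1+\sqrt{2/\pi}\,y+O(|y|^3)$ gives
\begin{align*}
 2\,\PP\Bigl(X_1(0)\leq\frac a\rho,\ X_1(s)\leq\frac b\rho\Bigr)
 &=2\,\E\,\Phi\Bigl(\frac1\rho\min\bigl\{a,\ e^s\bigl(b+\rho\sqrt{1-e^{-2s}}\,Z\bigr)\bigr\}\Bigr)\\
 &=1+\frac{\E\min\{a,b+\sqrt t\,Z\}+o(1)}{d}.
\end{align*}
The $d$-th power of this quantity tends to $\Gamma_t(a,b)=\exp\bigl(\E\min\{a,b+\sqrt t\,Z\}\bigr)$. By inclusion-exclusion,
\[
 2^d\,\E\bigl[\psi(X(0))\psi(X(s))\bigr]\longrightarrow\int_{-\eps}^0\int_{-\eps}^0\partial_a\partial_b\Gamma_t(a,b)\,da\,db.
\]
By \eqref{eq:one}, the left-hand side is at most $e^{-d\varpi(s)/2}$. For $s\leq1$ this is at most $e^{-c\sqrt t}$, so dominated convergence applies on that range. The range $s>1$ contributes at most $2\rho^2de^{-cd}\to0$ to $2\rho^22^dI_d$.

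For $a,b\leq0$ we have $\Gamma_t(a,b)\leq\Gamma_t(0,0)=e^{-\sqrt{t/(2\pi)}}$. Writing $y=(a-b)/\sqrt t$, we get
\[
 \partial_a\partial_b\Gamma_t=\Gamma_t\cdot\Bigl(\Phi(y)\Phi(-y)+\frac{e^{-y^2/2}}{\sqrt{2\pi t}}\Bigr)\leq e^{-\sqrt{t/(2\pi)}}\Bigl(\frac14+\frac1{\sqrt{2\pi t}}\Bigr).
\]
The integral of the right-hand side over $t>0$ is $\int_0^\infty e^{-v}(\pi v+2)\,dv=\pi+2$. Therefore
\[
 \lim_{d\to\infty}2\rho^22^dI_d\leq(\pi+2)\,\eps^2.
\]
Multiply \eqref{eq:thomson} by $4^d$ and let $d\to\infty$. Using \eqref{eq:mass}, $\alpha\to1$ and $b_d/(2\rho^2)\to\pi\kappa/4$, we find
\[
 (1-e^{-\eps})^2\leq\frac{\pi\kappa}4(\pi+2)\,\eps^2.
\]
Dividing by $\eps^2$ and letting $\eps\to0$ proves the lower bound in \eqref{eq:bounds}.

\subsection{The upper bound}

Let $\theta=d/\sqrt{2\pi}$ and $f(x)=1-\exp(-\theta\sum_ix_i^+)$. This function is bounded, Lipschitz and zero on $A_d$, so it belongs to $H_0^1(\Omega_d,\gamma)$. We have $0\leq f\leq1$ and $\int(1-f)\,d\gamma\leq(\frac12+\frac1d)^d$, whence $\|f\|\to1$. Put
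\[
 \mu=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-2\theta y-y^2/2}\,dy\leq\frac1{2d}.
\]
Then
\[
 \|\nabla f\|^2=\theta^2d\,\mu\Bigl(\frac12+\mu\Bigr)^{d-1}\leq\frac{e}{2\pi}\,\frac{d^2}{2^d}.
\]
By Step~\ref{st:spec}, $p_d\leq\|\nabla f\|^2/\|f\|^2$. Hence $\kappa\leq e/(2\pi)$. Only Lemma~\ref{lem:match} remains to be proved.

\subsection{Proof of Lemma~\ref{lem:match}}\label{sec:lemma}

Here the constants $C$ may depend on $C_1$ and on the sequence $(x_d)$. Set $G_0=F_{48}$, and $G_n=F_{48(n+1)}-F_{48n}$ for $n\geq1$. Let $R=1536=32\cdot48$, and fix an integer $\Lambda\geq Re^{R+6}$.

We first show that, for all $n\geq0$,
\begin{equation}\label{eq:G}
 |G_n(z)|\leq Ce^{-n}\qquad\text{when }|z|\leq\frac1{\Lambda(n+1)}.
\end{equation}
This is clear for $n=0$, so let $n\geq1$. The function $G_n$ is holomorphic for $|z|<1/(Rn)$, and is bounded there by $4e^{Rn}$. Let $Q$ be its Taylor polynomial at $0$ of degree at most $n-1$. Cauchy's estimates give
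\begin{equation}\label{eq:taylor}
 |G_n(z)-Q(z)|\leq4e^{Rn}\sum_{k\geq n}(R/\Lambda)^k\leq8e^{-6n}\qquad\text{for }|z|\leq\frac1{\Lambda n}.
\end{equation}
Consider the integers $d_i=\Lambda(n+i)$, $1\leq i\leq n$, which lie in $(\Lambda n,2\Lambda n]$. Apply \eqref{eq:hyp} at $d=d_i$, with $u=48n$ and with $u=48(n+1)$, and subtract. This gives $|G_n(1/d_i)|\leq Cn^5e^{-6n}$. By \eqref{eq:taylor}, a bound of the same form holds for $|Q(1/d_i)|$.

The Lagrange interpolation formula at the nodes $1/d_i$ reads
\[
 Q(z)=\sum_{i=1}^nQ(1/d_i)\prod_{j\neq i}\frac{(zd_j-1)\,d_i}{d_j-d_i}.
\]
For $|z|\leq1/(\Lambda n)$, we have $|zd_j-1|\leq3$ and $d_i/|d_j-d_i|\leq2n/|j-i|$. The sum of the absolute values of the products is therefore at most
\[
 \sum_{i=1}^n\frac{(6n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(12n)^{n-1}}{(n-1)!}\leq(12e)^n\leq e^{4n}.
\]
Thus $|Q(z)|\leq Cn^5e^{-2n}$ on this disc. Together with \eqref{eq:taylor}, this proves \eqref{eq:G}.

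\medskip

We now sum the Taylor series. Write $G_n(z)=\sum_kt_{n,k}z^k$. By \eqref{eq:G},
\[
 |t_{n,k}|\leq Ce^{-n}\bigl(\Lambda(n+1)\bigr)^k.
\]
So the series $c_k=\sum_{n\geq0}t_{n,k}$ converges, and by telescoping it equals $\lim_nF^{(k)}_{48n}(0)/k!$.

Fix $d\geq2$ and $m\geq0$. Put $n_0=\lfloor d/(2\Lambda)\rfloor$ and $y_n=2\Lambda(n+1)/d$. Then $y_n\leq1$ if and only if $n<n_0$, and $|t_{n,k}|\,d^{-k}\leq Ce^{-n}2^{-k}y_n^k$. We decompose
\[
 x_d-\sum_{k<m}\frac{c_k}{d^k}
 =\Bigl(x_d-\sum_{n<n_0}G_n(1/d)\Bigr)+\sum_{n<n_0}\sum_{k\geq m}\frac{t_{n,k}}{d^k}-\sum_{n\geq n_0}\sum_{k<m}\frac{t_{n,k}}{d^k}.
\]
If $n_0\geq1$, the first term is $x_d-F_{48n_0}(1/d)$. Since $d<2\Lambda(n_0+1)$, hypothesis \eqref{eq:hyp} bounds it by $C_1d^5e^{-6n_0}\leq Ce^{-n_0}\leq Ce^{-n_0}y_{n_0}^m$. The last bound also holds if $n_0=0$, because this case concerns only finitely many $d$. In both double sums, $y_n^k\leq y_n^m$. Altogether,
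\[
 \Bigl|x_d-\sum_{k<m}\frac{c_k}{d^k}\Bigr|\leq C\sum_{n\geq0}e^{-n}y_n^m
 =C\Bigl(\frac{2\Lambda}d\Bigr)^m\sum_{n\geq0}e^{-n}(n+1)^m.
\]
The last sum is at most $e^2\int_0^\infty e^{-y}y^m\,dy=e^2m!$. This proves Lemma~\ref{lem:match}, and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:joint}}

Constants may now depend on $a$ and $b$. Let $B$ start from $x\in[a,b]^d$. Then $e^{-s}B(e^{2s}-1)$, $s\geq0$, is the Ornstein--Uhlenbeck process started at $x$. With $e^{2s}=1+t$ and the notation of Step~\ref{st:spec}, the quantity to be estimated is
\[
 Y(s)=(1+t)^{p_d/2}\,\PP_x(\tau_d>t)=e^{p_ds}P_s^\Omega\mathbf 1_{\Omega_d}(x)=\alpha\phi(x)+e^{p_ds}P_s^\Omega g(x).
\]
These identities hold pointwise, since all the terms are continuous on $\Omega_d$.

Let $k_s(x,y)$ be the transition density of the process without killing, with respect to $\gamma$. Mehler's formula gives
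\[
 \|k_s(x,\cdot)\|^2=k_{2s}(x,x)=(1-e^{-4s})^{-d/2}\exp\Bigl(\frac{|x|^2}{1+e^{2s}}\Bigr).
\]
As $|x|^2\leq b^2d$, there is $s_0>0$, depending only on $b$, such that $\|k_{s_0}(x,\cdot)\|^2\leq(3/2)^d$. The killed density is at most $k_{s_0}$, so for $s\geq s_0$,
\[
 |P_s^\Omega g(x)|\leq\|k_{s_0}(x,\cdot)\|\,\|P^\Omega_{s-s_0}g\|\leq(3/2)^{d/2}\,e^{-p_d(s-s_0)}\sqrt{p_d}.
\]
Since $p_d\leq Cd^22^{-d}$, we deduce that
\begin{equation}\label{eq:late}
 |Y(s)-\alpha\phi(x)|\leq Cd\,(3/4)^{d/2}\qquad(s\geq s_0).
\end{equation}

Now let $s\leq s_0$, and put $t_0=e^{2s_0}-1$. On the event $\{\tau_d\leq t\}$, every particle reaches $0$ by time $t_0$. This has probability at most $\bigl(2\Phi(-a/\sqrt{t_0})\bigr)^d\leq e^{-cd}$. Also $e^{p_ds}=1+O(p_d)$. Hence $|Y(s)-1|\leq Ce^{-cd}$ for $s\leq s_0$.

Comparing this with \eqref{eq:late} at $s=s_0$ gives $|\alpha\phi(x)-1|\leq Ce^{-cd}$. By \eqref{eq:late} again, $|Y(s)-1|\leq Ce^{-cd}$ for all $s\geq0$, which is the stated estimate. It implies that $\PP_x\bigl(\frac{p_d}2\log(1+\tau_d)>y\bigr)\to e^{-y}$ for every $y\geq0$. The limit law follows, because $p_d\sim\kappa d^22^{-d}$.\qed

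\end{document}
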